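\documentclass[final,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sign}{sign}

\journal{ArXiv}

\begin{document}

\begin{frontmatter}

\title{Minimax time--fuel optimal second-order sliding mode control
with bounded actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy-saving sub-optimal sliding mode control (SMC) uses
control-off phases to reduce the fuel consumed during the
convergence. It has been tuned by comparing estimates, without a
lower limit on what can be achieved. This limit is determined here
for systems of relative degree two with bounded actuation, bounded
matched perturbations dominated by the control, and an uncertain
positive input gain. For every initial state, the pairs of
convergence time and fuel that a causal controller can guarantee are
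characterized in closed form, the fuel being counted up to the
convergence. A two-relay feedback of the sliding variable, its
derivative, and the remaining fuel attains all these pairs in the
Filippov sense. A piecewise constant three-valued control, which uses
only noise-free measurements of the sliding variable and its extreme
values, attains them up to an arbitrarily small loss. For unit gain
and a start at rest, the worst-case consumption of the energy-saving
sub-optimal SMC exceeds the minimum by a factor of more than $1.188$
for all admissible thresholds. This constant is sharp for weak
perturbations, and the factor tends to infinity as the perturbation
bound approaches the control bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Second-order sliding mode control (SMC) brings a sliding variable
$\sigma$ of relative degree two to $\sigma=\dot\sigma=0$ in a finite
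time $T_c$, in spite of bounded perturbations, see e.g.
\cite{levant1993}. The sub-optimal SMC
\cite{bartolini1997,bartolini2003} does so by switching at a fixed
fraction of the last extreme value of $\sigma$, so that $\dot\sigma$
need not be measured. Its actuator is never idle, which is costly when
the fuel $\int|u|\,dt$ matters.

Ruderman, Pisano and Usai \cite{ruderman2023} added a second threshold
and kept the control off between the two. For a known input gain, they
gave convergence conditions and estimates of the convergence time and
fuel. They then selected the thresholds so that the fuel estimate
falls below that of the conventional sub-optimal SMC. The same design
was later used in experiments \cite{ruderman2024} and in an
application study \cite{ruderman2025}. Two questions remain open in
these works. First, how much fuel is unavoidable if the convergence
must be completed by a given time under all perturbations? Second,
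which feedback needs no more than that?

Answers are known in limiting cases. The unperturbed minimum-fuel
problem with a time constraint was solved by Athans
\cite{athans1964}. A known constant force leads to the soft landing
problem \cite{meditch1964}, whose minimum-time version with limited
fuel is treated in \cite{gazzola2021}. Without a fuel constraint, the
SMC with the least worst-case reaching time is due to Dinuzzo and
Ferrara \cite{dinuzzo2009}. For perturbed double integrators with
on--off actuation, robust convergence was established for a quasi
time--fuel optimal law in \cite{jing2002} and for a hybrid law in
\cite{serpelloni2016}. We are not aware of an exact solution in which
the perturbation is unknown and both time and fuel are constrained.

This paper answers both questions, for all initial states and for an
uncertain input gain. Theorem~\ref{thm:main} gives explicit necessary
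and sufficient conditions for a pair of fuel and time bounds to be
guaranteed by some causal controller. It also provides one feedback
which guarantees every such pair. Theorem~\ref{thm:gap} shows that,
for unit gain and a start at rest, every admissible tuning of the law
of \cite{ruderman2023} needs over $18.8\%$ more than the minimal fuel
in the worst case. The optimal feedback uses $\dot\sigma$ and slides
on its switching surfaces. Theorem~\ref{thm:sampled} therefore
recovers its performance, up to any prescribed tolerance, with the
ideal measurements and the three-valued actuation assumed in
\cite{ruderman2023}.

Several ingredients are borrowed. The sum of two relays comes from
\cite{ruderman2023}, and the braking curve from \cite{dinuzzo2009}.
The fuel reserve used below is the constant-mass version of the soft
landing cost \cite{meditch1964}. Guaranteed results are understood as
in differential games \cite{krasovskii1988}, and treating the
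remaining resource as a state is customary under integral constraints,
cf. \cite{daryin2004}. The new step is a comparison argument which
shows that it is optimal to accelerate whenever the remaining fuel
exceeds the reserve and the braking curve has not been reached.

Section~\ref{sec:2} fixes the notation and the problem.
Section~\ref{sec:3} introduces the control, proves its optimality and
convergence, and quantifies the saving. The realization without
$\dot\sigma$ is given in Section~\ref{sec:4}. Numerical values follow
in Section~\ref{sec:5}, and conclusions in Section~\ref{sec:6}.

\section{Preliminaries}
\label{sec:2}

Let the sliding variable obey
\begin{equation}\label{eq:plant}
\ddot\sigma(t)=f(t)+g(t)u(t),\qquad |u(t)|\le U,
\end{equation}
where the unknown measurable functions $f$ and $g$ satisfy
\begin{itemize}
\item[(i)] $|f(t)|\le\Phi$, with $0<\Phi<U$;
\item[(ii)] $1\le g(t)\le\Gamma$, with $1\le\Gamma<\infty$.
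\end{itemize}
State-dependent uncertainties are covered by evaluating them along the
trajectory. A general gain range $0<\Gamma_m\le g\le\Gamma_M$ reduces
to (ii) by taking $\Gamma_m u$ as the input, which multiplies $U$ and
the fuel by $\Gamma_m$. We write $x_+=\max\{x,0\}$ and
\begin{equation}\label{eq:const}
\rho=\frac{\Phi}{U},\qquad b=U-\Phi,\qquad
k=\frac Ub=\frac1{1-\rho},\qquad\text{so that}\quad \Phi=(k-1)b .
\end{equation}

The energy-saving sub-optimal SMC \cite{ruderman2023}, designed for
$g\equiv1$, is
\begin{equation}\label{eq:es}
u=-\tfrac12U\sign(\sigma-\beta_1\sigma_M)
  -\tfrac12U\sign(\sigma-\beta_2\sigma_M),
\end{equation}
where $\sigma_M$ is the value of $\sigma$ at the last zero of
$\dot\sigma$. Until the first such zero, the initializing control
$u=-U\sign(\sigma(t)-\sigma(0))$ is applied. The admissible thresholds
are
\begin{equation}\label{eq:beta}
-1<\beta_2\le\beta_1<1,\qquad \beta_1+\beta_2>2\rho .
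\end{equation}
The case $\beta_1=\beta_2$ is the conventional sub-optimal SMC.

\subsection*{Problem under consideration}

The lower bounds should apply to discontinuous feedbacks with
non-unique solutions as well, so we use a wide notion of controller.
Fix the initial state. A \emph{run} is a triple $(f,g,u)$ of
measurable functions on $[0,\infty)$ within the above bounds. A
\emph{causal controller} is a nonempty set of runs with the following
continuation property. If it contains $(f,g,u)$, and an admissible
pair $(f',g')$ agrees with $(f,g)$ on $[0,t)$, where $t\ge0$, then it
contains a run $(f',g',u')$ with $u'=u$ on $[0,t)$. Such a controller
may use the full state, unlimited memory, the current values of $f$
and $g$, and all control values in $[-U,U]$.

Let $T_c$ be the first instant at which $\sigma=\dot\sigma=0$. A
controller \emph{guarantees} the pair of real numbers $(E,T)$ if all
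its runs satisfy
\begin{itemize}
\item[(a)] the time bound $T_c\le T$;
\item[(b)] the fuel bound $\int_0^{T_c}|u|\,dt\le E$.
\end{itemize}
The problem is to find all pairs that can be guaranteed, together with
a feedback that guarantees them.

We will use the scaling $\sigma(t)\mapsto\lambda^2\sigma(t/\lambda)$.
It preserves all bounds and multiplies both time and fuel by
$\lambda$. Consequently,
\begin{equation}\label{eq:scal}
\text{a pair that can be guaranteed from $(d,0)$ can be guaranteed
from $(d',0)$ if $0<d'\le d$.}
\end{equation}

\section{Minimax time--fuel optimal SMC}
\label{sec:3}

\subsection{Proposed control algorithm}
\label{sec:3:1}

The controller keeps track of the remaining fuel
\begin{equation}\label{eq:e}
e(t)=E-\int_0^t|u|\,dt'
\end{equation}
and applies
\begin{equation}\label{eq:law}
u=-\tfrac12U\sign(\dot\sigma+r_1\sign\sigma)
  -\tfrac12U\sign(\dot\sigma+r_2\sign\sigma),
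\end{equation}
with the thresholds
\begin{equation}\label{eq:r}
r_2(\sigma)=\sqrt{2b|\sigma|},\qquad
r_1(\sigma,e)=\min\Bigl\{r_2(\sigma),\,
\sqrt{\bigl(e_+^2/k-2\Phi|\sigma|\bigr)_+}\Bigr\}.
\end{equation}
The budget $E$ is the only design parameter, and $\Gamma$ is not
needed.

The arguments of both relays are continuous in
$(\sigma,\dot\sigma,e)$. Let $\mathcal U\subset\{-U,0,U\}$ be the set
of values of \eqref{eq:law} when each relay with zero argument may
independently take the values $\pm1$. A \emph{solution} is an
absolutely continuous triple $(\sigma,\dot\sigma,e)$ such that, almost
everywhere,
\begin{equation}\label{eq:incl}
(\ddot\sigma,\dot e)\in\operatorname{co}\bigl\{(f+gu,\,-|u|):\
u\in\mathcal U,\ |f|\le\Phi,\ 1\le g\le\Gamma\bigr\}.
\end{equation}
Thus fast switching between $U$ and $-U$ is charged at the full rate
$U$. The right-hand side is bounded and upper semicontinuous, with
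compact convex values. Solutions therefore exist for all $t\ge0$, also
when $f(t)$ and $g(t)$ are prescribed \cite[\S7]{filippov1988}. In
that case the equivalent controls $u=(\ddot\sigma-f)/g$ form a causal
controller and satisfy $|u|\le-\dot e$. An inequality which is affine
in $(\ddot\sigma,\dot e)$ holds along the solutions as soon as it
holds for each $u\in\mathcal U$.

For the analysis, put $v=-\dot\sigma$. Define the region below the
braking curve, and the curve itself, by
\[
D=\{\sigma>0,\ v<r_2(\sigma)\},\qquad
P=\{\sigma\ge0,\ v=r_2(\sigma)\}.
\]
A trajectory can leave $D$ only through $P$, because $v\ge0$ when
$\sigma$ first reaches zero. For $\sigma\ge0$, define the \emph{fuel
reserve} $A$ and an auxiliary function $G$ by
\begin{equation}\label{eq:A}
A(\sigma,v)=\sqrt{k\,(v_+^2+2\Phi\sigma)},\qquad
G(\sigma,v)=v+A(\sigma,v).
\end{equation}
By \eqref{eq:const}, $A>kv$ in $D$ and $A=kv$ on $P$. The values
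$u=-U$, $0$, $U$ yield $\dot v\ge b$, $|\dot v|\le\Phi$,
$\dot v\le-b$, respectively. For $\sigma>0$, the law
\eqref{eq:law}, \eqref{eq:r} obeys the following rules.
\begin{itemize}
\item[(R1)] If $v>r_2$, then $\mathcal U=\{U\}$. If $v<r_2$, then
$U\notin\mathcal U$.
\item[(R2)] If $v<r_2$ and $e>A$, then $\mathcal U=\{-U\}$.
\item[(R3)] If $v>0$ and $e<A$, then $-U\notin\mathcal U$.
\end{itemize}

\subsection{Parametric conditions}
\label{sec:3:2}

Let $\mu$ and $-\nu$ be the roots of $\lambda^2-k\lambda-2k=0$, i.e.
\[
\mu=\tfrac12\bigl(k+\sqrt{k^2+8k}\bigr),\qquad \nu=\mu-k>0 .
\]
For $d>0$ and $q\in[k,\mu]$, define
\begin{equation}\label{eq:speeds}
v_a=\sqrt{\frac{2k\Phi d}{q^2+k^2-2k}},\qquad
v_p=v_a\Bigl(\frac{\mu-q}{\nu}\Bigr)^{\frac{\nu}{\mu+\nu}}
       \Bigl(\frac{q+\nu}{\mu}\Bigr)^{\frac{\mu}{\mu+\nu}} .
\end{equation}
The derivative of $(k+q)v_a$ with respect to $q$ has the sign of
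$k-2-q<0$. Hence, as $q$ goes from $k$ to $\mu$, this quantity
decreases strictly from $E^*(d)=2k\sqrt{bd}$ to
\begin{equation}\label{eq:Emin}
E_*(d)=\sqrt{2(k+\mu)\Phi d}
=\sqrt{\frac{3+\sqrt{9-8\rho}}{1-\rho}\,\Phi d}\,.
\end{equation}
We can therefore define, for all $F\ge E_*(d)$,
\begin{equation}\label{eq:Theta}
\Theta(d,F)=
\begin{cases}
(F-2v_p)/\Phi, & \text{if } F=(k+q)v_a \text{ with } q\in[k,\mu],\\[1mm]
2\sqrt{d/b}, & \text{if } F\ge E^*(d).
\end{cases}
\end{equation}
Both expressions agree at $q=k$.

Let $s=\sigma+\dot\sigma|\dot\sigma|/(2b)$. The problem and the law
\eqref{eq:law} are symmetric under a change of sign of $\sigma$. For
an initial state other than the origin we may thus assume
\begin{equation}\label{eq:norm}
s(0)>0,\qquad\text{or}\qquad s(0)=0\ \text{ and }\ \sigma(0)>0 .
\end{equation}
Write $\sigma_0=\sigma(0)$, $v_0=-\dot\sigma(0)$ and
$d=\sigma_0+v_0^2/(2b)$. Under \eqref{eq:norm} one has $d>0$.

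\begin{thm}\label{thm:main}
Consider \eqref{eq:plant} under (i), (ii) and \eqref{eq:norm}. A
causal controller that guarantees $(E,T)$ exists if and only if
\begin{align}
E+kv_0&\ge E_*(d),\label{eq:c1}\\
T+v_0/b&\ge\Theta(d,E+kv_0),\label{eq:c2}\\
E&\ge A(\sigma_0,v_0)\quad\text{in case } v_0>0.\label{eq:c3}
\end{align}
Under these conditions, every solution of the closed loop
\eqref{eq:e}--\eqref{eq:incl} satisfies $T_c\le T$ and $e(T_c)\ge0$,
and it keeps $\sigma=\dot\sigma=0$ for all $t\ge T_c$.
\end{thm}

For a start at rest, the conditions are $E\ge E_*(\sigma_0)$ and
$T\ge\Theta(\sigma_0,E)$. Hence \eqref{eq:Emin} is the least fuel that
can be guaranteed, and it is attained with the finite time bound
$E_*/\Phi$. This differs from the unperturbed problem
\cite{athans1964}, where the fuel infimum from rest is zero and is not
attained. The other end of the trade-off, $E\ge E^*$, gives the robust
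minimum time known from \cite{dinuzzo2009}. The theorem is proved in
the next three subsections.

\subsection{Reaching and convergence time}
\label{sec:3:3}

While the control does not brake and $g=1$, the sum $e+v$ has the
derivative $-f$, whatever the control is. The requirement $e\ge A$,
which reads $G\le e+v$, then acts as a speed limit. The next lemma
compares a motion that respects such a limit with a motion that
accelerates whenever it is below it.

\begin{lem}\label{lem:comp}
Let $(\sigma_i,v_i)$, $i=1,2$, be absolutely continuous on
$[t_0,t_1]$ and equal at $t_0$, with $\dot\sigma_i=-v_i$ and
$\sigma_i>0$. Suppose that, for some function $w(t)$,
\begin{itemize}
\item[1)] $\dot v_1\le b$ almost everywhere, and $G(\sigma_1,v_1)\le w$;
\item[2)] $\dot v_2\ge b$ at almost every instant at which
$G(\sigma_2,v_2)<w$.
\end{itemize}
Then $v_1\le v_2$ and $\sigma_1\ge\sigma_2$ on $[t_0,t_1]$.
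\end{lem}

\begin{proof}
The function $A$ is nondecreasing in both arguments. Since the
$\sigma_i$ are bounded away from zero, it has a Lipschitz constant $L$
with respect to $\sigma$ on the relevant range. Put
$m(t)=\int_{t_0}^t(v_1-v_2)_+\,dt'$, so that
$\sigma_2-\sigma_1\le m$. Wherever $v_1-v_2>Lm$, we have
\[
G(\sigma_2,v_2)\le v_2+A(\sigma_1,v_1)+Lm<G(\sigma_1,v_1)\le w .
\]
Thus $v_1-v_2-Lm$ has a nonpositive derivative almost everywhere on
the set where it is positive. It vanishes at $t_0$, so it is never
positive. Then $\dot m\le Lm$, and Gronwall's inequality gives
$m\equiv0$.
\end{proof}

We now construct a reference motion which has both properties 1) and
2). It will turn out to be the worst case.

\begin{lem}\label{lem:ref}
Let $d>0$, $F\ge E_*(d)$ and $\bar w(t)=F-\Phi t$. There is a motion
$(\bar\sigma,\bar v)$ on an interval $[0,\bar t\,]$, with
$\dot{\bar\sigma}=-\bar v$ and initial state $(d,0)$, such that:
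\begin{itemize}
\item[a)] it lies in $D$ on $[0,\bar t)$ and on $P$ at $\bar t$, and
$\bar v>0$ on $(0,\bar t)$;
\item[b)] $\dot{\bar v}\le b$ and $G(\bar\sigma,\bar v)\le\bar w$,
with $\dot{\bar v}=b$ wherever $G(\bar\sigma,\bar v)<\bar w$;
\item[c)] $\bar t+\bar v(\bar t)/b=\Theta(d,F)$, and $\bar t=F/\Phi$
if $F=E_*(d)$;
\item[d)] each $(\sigma,v)\in D$ with $v\ge0$, $\sigma+v^2/(2b)=d$ and
$F-kv\ge A(\sigma,v)$ is visited at the time $v/b$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\bar e=\bar w-\bar v$, so that $G\le\bar w$ means $A\le\bar e$.
Start with the arc $\bar v=bt$, $\bar\sigma=d-\bar v^2/(2b)$, which
meets $P$ at $\bar v=\sqrt{bd}$. On this arc
\[
\bar e=F-k\bar v,\qquad A^2=2k\Phi d+k(2-k)\bar v^2 .
\]
Since $k\bar v\le A$, we get $|dA/d\bar v|\le|2-k|<k$. Hence
$\bar e-A$ is strictly decreasing. It is positive at $\bar v=0$ by
\eqref{eq:Emin}, and it equals $F-E^*(d)$ on $P$. If $F\ge E^*(d)$, we
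follow this arc up to $P$. Then $\bar t=\sqrt{d/b}$, and all claims
hold.

Otherwise $F=(k+q)v_a$ with $q\in(k,\mu]$, and $v_a<\sqrt{bd}$. By
\eqref{eq:speeds}, $\bar e=A=qv_a$ at $\bar v=v_a$. We follow the
first arc up to this point, which gives d), and continue by
\begin{equation}\label{eq:arc}
\dot{\bar e}=-\frac{2\Phi k\bar v}{\bar e+k\bar v},\qquad
\dot{\bar v}=\Phi\,\frac{k\bar v-\bar e}{\bar e+k\bar v}.
\end{equation}
Differentiation shows that \eqref{eq:arc} preserves the identities
$\bar e+\bar v=\bar w$ and
$\bar e^2=k(\bar v^2+2\Phi\bar\sigma)$. As long as $\bar e>k\bar v>0$,
the motion therefore stays in $D$, with $G=\bar w$ and
$\dot{\bar v}<0$.

In the time $\tau$ given by $d\tau=\Phi\,dt/(\bar e+k\bar v)$, the
system \eqref{eq:arc} is linear, with eigenvalues $\mu$ and $-\nu$.
Its solution is
\begin{equation}\label{eq:modes}
\mu\bar v-\bar e=v_a(\mu-q)\exp(\mu\tau),\qquad
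\bar e+\nu\bar v=v_a(q+\nu)\exp(-\nu\tau).
\end{equation}
Adding both equations shows that $\bar v>0$. If $q<\mu$, the ratio
$\bar e/\bar v$ decreases from $q$ and reaches $k$ at a finite $\tau$.
The motion is then on $P$, and the left-hand sides of \eqref{eq:modes}
equal $\nu\bar v$ and $\mu\bar v$. Eliminating $\tau$ gives
$\bar v=v_p$. If $q=\mu$, then $\bar e\equiv\mu\bar v$ and
$\dot{\bar v}$ is a negative constant. The motion then ends at the
origin, where again $\bar v=v_p=0$.

In both cases $(k+1)v_p=F-\Phi\bar t$. Together with
$1/b=(k-1)/\Phi$, this proves c).
\end{proof}

To convert positions into times we use
\begin{equation}\label{eq:psi}
\psi(t)=t+\sqrt{2\sigma(t)/b}.
\end{equation}
In $D$ one has $\dot\psi=1-v/r_2>0$, and on $P$ one has $\psi=t+v/b$.
For the reference motion, $\bar\psi(\bar t)=\Theta(d,F)$.

\subsection{Proof of optimality}
\label{sec:3:4}

Assume that a causal controller guarantees $(E,T)$, and define $e$ by
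\eqref{eq:e}. We first show that the controller has to keep the
reserve $A$ at all times.

\begin{lem}\label{lem:res}
Along every run, and for all $t\le T_c$, the following holds.
\begin{itemize}
\item[a)] If $(\sigma,v)\in P$, then $T\ge t+v/b$ and $e\ge kv$.
\item[b)] If $(\sigma,v)\in D$, then $e\ge A(\sigma,v)$.
\end{itemize}
\end{lem}

\begin{proof}
By the continuation property we may assume that $f=-\Phi$ and $g=1$
after the instant $t$. Then $\dot v=\Phi-u$, and
\[
\int_t^{T_c}u\,dt'=v(t)+\Phi(T_c-t).
\]
Since $u\le U$, this gives $T_c-t\ge v(t)/b$. The integral is then at
least $kv(t)$, which proves a).

For b), follow the run until it leaves $D$, which happens no later
than at $T_c$. Where $v>0$, we have $\dot A=-kvu/A\ge-|u|$. Where
$v\le0$, we have $\dot A=-k\Phi v/A\ge0$. So $e-A$ is nonincreasing.
At the exit point it equals $e-kv$, which is nonnegative by a).
\end{proof}

The necessity of \eqref{eq:c1}--\eqref{eq:c3} is now shown in three
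cases, which exhaust \eqref{eq:norm}.

\emph{Case 1: $(\sigma_0,v_0)\in P$.} Here $d=v_0^2/b$, $A=kv_0$ and
$E^*(d)=2kv_0$. The three conditions reduce to $E\ge kv_0$ and
$T\ge v_0/b$, which hold by Lemma~\ref{lem:res}.

\emph{Case 2: $(\sigma_0,v_0)\in D$ and $v_0\ge0$.}
Lemma~\ref{lem:res} gives $E\ge A(\sigma_0,v_0)$, and hence
\eqref{eq:c3}. Shift the time axis so that the run starts at
$t_0=v_0/b$ and the time bound becomes $T+v_0/b$. Take the reference
motion with $F=\max\{E+kv_0,\,E_*(d)\}$. By Lemma~\ref{lem:ref}d), it
passes through $(\sigma_0,v_0)$ at $t_0$.

Consider a run with $f\equiv\Phi$ and $g\equiv1$, and let $t_p$ be its
exit time from $D$. It satisfies $\dot v=-\Phi-u\le b$ and
$\dot e+\dot v\le-\Phi$. By Lemma~\ref{lem:res},
\begin{equation}\label{eq:limit}
G(\sigma,v)\le e+v\le E+kv_0-\Phi t\le\bar w(t),\qquad
t_0\le t\le t_p .
\end{equation}
Apply Lemma~\ref{lem:comp} with the run as the first motion and the
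reference as the second. It gives $v\le\bar v$ and
$\sigma\ge\bar\sigma$ before $\min\{t_p,\bar t\,\}$, and by continuity
also at that instant. The run thus stays in $D$ as long as the
reference does, i.e. $t_p\ge\bar t$.

If $E+kv_0<E_*(d)$, then $\bar t=E_*(d)/\Phi$, and \eqref{eq:limit}
yields $G<0$ at $t_p$. This is impossible on $P$. So \eqref{eq:c1}
holds, and $F=E+kv_0$. Finally, Lemma~\ref{lem:res}a) and
\eqref{eq:psi} give
\begin{equation}\label{eq:chain}
T+v_0/b\ge\psi(t_p)\ge\psi(\bar t)\ge\bar\psi(\bar t)=\Theta(d,F),
\end{equation}
which is \eqref{eq:c2}.

\emph{Case 3: $v_0<0$.} Take a run with $f\equiv\Phi$ and $g\equiv1$,
and let $t_1$ be the first zero of $v$. From $\dot v\le b$ we get
$t_1\ge|v_0|/b$ and $\sigma(t_1)\ge d$. The fuel used up to $t_1$ is
at least $|v_0|+\Phi t_1\ge k|v_0|$. The continuations of this run
thus form a causal controller which guarantees
$(E+kv_0,\,T+v_0/b)$ from $(\sigma(t_1),0)$. By \eqref{eq:scal}, this
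pair can be guaranteed from $(d,0)$. Case 2 then gives \eqref{eq:c1}
and \eqref{eq:c2}.

\subsection{Proof of convergence}
\label{sec:3:5}

Assume \eqref{eq:c1}--\eqref{eq:c3}, and consider any solution of
\eqref{eq:incl}. By (R1), only the values $u=-U$ and $u=0$ occur in
$D$. Together with (R2), this gives
\begin{equation}\label{eq:inD}
\dot e+\dot v\ge-\Phi\ \text{ in } D,\qquad
\dot v\ge b\ \text{ in } D \text{ wherever } G<e+v .
\end{equation}

\emph{Step 1: the reserve is kept.} Suppose that $\sigma>0$ and $v>0$
on an open time interval, and that
\begin{equation}\label{eq:inv}
v\le r_2,\qquad e\ge A
\end{equation}
at its left end. We claim that \eqref{eq:inv} holds on its closure.
Wherever $v>r_2$, rule (R1) gives
$\frac{d}{dt}(v^2-2b\sigma)=2v(\dot v+b)\le0$, so the first inequality
persists. Wherever $e<A$, the value $u=-U$ is excluded by (R3), and
\[
\frac{d}{dt}(e-A)=\dot e-\frac{kv}{A}\,(\dot v-\Phi).
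\]
For $u=0$ this is nonnegative. The value $u=U$ can occur only on $P$,
where the right-hand side is $-U-\dot v+\Phi\ge0$. So the second
inequality persists as well.

\emph{Step 2: motion on the braking curve.} Suppose that
$(\sigma,v)\in P$ and $e\ge A$ at an instant $t_p$. We claim that the
solution reaches the origin at $\psi(t_p)$, with $e\ge0$. This is
trivial if it is already there. Otherwise \eqref{eq:inv} holds as long
as $\sigma$ and $v$ stay positive.

Assume that, within this period, the solution is on $P$ at some $t_1$
and in $D$ on an interval $(t_1,t_2)$. Put
$w(t)=(k+1)v(t_1)-\Phi(t-t_1)$. By \eqref{eq:inD} and \eqref{eq:inv},
$e+v\ge w$, so the solution has property 2) of Lemma~\ref{lem:comp}.
The motion along $P$ from the same state, with $\dot v_1=-b$, has
property 1), since $G=(k+1)v_1$ on it and $(k+1)b>\Phi$. Just after
$t_1$ we obtain $v\ge v_1=r_2(\sigma_1)\ge r_2(\sigma)$, a
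contradiction. The solution thus stays on $P$, where $\psi$ is
constant, and the claim follows. This also settles the case
$(\sigma_0,v_0)\in P$.

\emph{Step 3: $(\sigma_0,v_0)\in D$ and $v_0\ge0$.} We have
$E\ge A(\sigma_0,v_0)$, by \eqref{eq:c3} if $v_0>0$ and by
\eqref{eq:c1} if $v_0=0$. Shift the initial instant to $t_0=v_0/b$ and
take the reference motion with $F=E+kv_0$. It passes through
$(\sigma_0,v_0)$ at $t_0$.

Let $t_p\le\infty$ be the exit time of the solution from $D$. By
\eqref{eq:inD}, $e+v\ge\bar w$ before $t_p$. Apply
Lemma~\ref{lem:comp}, now with the reference as the first motion. It
gives $v\ge\bar v$ and $\sigma\le\bar\sigma$ up to
$\min\{t_p,\bar t\,\}$. Hence $t_p\le\bar t$, and $v>0$ on
$(t_0,t_p)$. By Step~1, $e\ge A$ at $t_p$. By Step~2, the origin is
reached with $e\ge0$ at the shifted time
\[
\psi(t_p)\le\bar\psi(t_p)\le\bar\psi(\bar t)=\Theta(d,F)\le T+v_0/b .
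\]

\emph{Step 4: $v_0<0$.} The argument of the second relay in
\eqref{eq:law} has the sign of $s$. The argument of the first relay
lies between it and $\dot\sigma$. Therefore
\begin{equation}\label{eq:away}
s\dot\sigma>0\quad\Longrightarrow\quad
\mathcal U=\{-U\sign s\}\ \text{ and }\ \tfrac{d}{dt}|s|\le0 .
\end{equation}
So $u=-U$ and $\dot v\ge b$ up to the first instant $t_1$ at which
$s=0$ or $v=0$. At that instant
\[
0\le s\le d,\qquad e-k|v|\ge E+kv_0>0,\qquad
t_1+|v|/b\le|v_0|/b\le T .
\]
If $s(t_1)=0$, the mirror image of Step~2 completes the argument.
Otherwise $v(t_1)=0$ and $0<\sigma(t_1)\le d$. By Step~3, the pair
$(E+kv_0,\,T+v_0/b)$ can be guaranteed from $(d,0)$. By
\eqref{eq:scal}, the componentwise larger pair $(e(t_1),\,T-t_1)$ can
be guaranteed from $(\sigma(t_1),0)$. By Section~\ref{sec:3:4}, it
satisfies the conditions of the theorem for that state. Step~3 thus
applies from $t_1$ on.

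\emph{Step 5: the sliding mode persists.} Let
$V=\max\{|\sigma|,|s|\}$. At almost every instant, $\dot V$ equals the
derivative of each term that attains the maximum. If $V=|\sigma|>0$,
then $\sigma\dot\sigma\le0$, so $\dot V\le0$. If $|s|>|\sigma|$, then
$s\dot\sigma>0$, and $\dot V\le0$ by \eqref{eq:away}. Hence $V$ is
nonincreasing, whatever the value of $e$, and it stays zero after
$T_c$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Energy saving against the sub-optimal SMC}
\label{sec:3:6}

By Theorem~\ref{thm:main}, every pair guaranteed by \eqref{eq:es} is
also guaranteed by \eqref{eq:law}. We now show that no choice of the
thresholds makes \eqref{eq:es} fuel-optimal.

\begin{thm}\label{thm:gap}
Let $g\equiv1$, $\sigma(0)=d>0$ and $\dot\sigma(0)=0$. Let
$W(\beta_1,\beta_2)$ be the supremum over $|f|\le\Phi$ of the fuel
that \eqref{eq:es} consumes up to $T_c$. For all $0<\rho<1$ and all
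thresholds satisfying \eqref{eq:beta},
\begin{equation}\label{eq:gap}
\frac{W(\beta_1,\beta_2)}{E_*(d)}\ \ge\
\sqrt{\frac{2(2+\sqrt5)}{3+\sqrt{9-8\rho}}}\ >\
\kappa:=\sqrt{\frac{2+\sqrt5}{3}}=1.188\ldots
\end{equation}
The infimum of this ratio over \eqref{eq:beta} tends to $\kappa$ as
$\rho\to0$, and to infinity as $\rho\to1$.
\end{thm}

\begin{proof}
By scaling, $W=C\sqrt{2k\Phi d}$ with $C$ independent of $d$. Take
$d=1$, measure the fuel in units of $\sqrt{2k\Phi}$, and put
$a=(1-\beta_1)/\rho$. For the lower bounds we may assume $C<\infty$.
If some perturbation makes the first cycle consume $c$ and end at the
extreme value $z$, then
\begin{equation}\label{eq:rec}
C\ge c+C\sqrt{|z|}.
\end{equation}

Let $f=\Phi$ during the whole cycle. The first control-on phase
consumes $\sqrt a$ and ends with $v^2=2\Phi a(1-\rho)$. Afterwards the
deceleration is at least $\Phi$, so $z\ge1-a$. By \eqref{eq:rec},
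\begin{equation}\label{eq:C1}
C\ge C_1(a):=\frac{\sqrt a}{1-\sqrt{1-a}}
=\frac{1+\sqrt{1-a}}{\sqrt a}\qquad\text{if } a\le1 .
\end{equation}
Since also $C\ge\sqrt a$, we have $C\ge1$ for every $a$.

Next, suppose that the first phase ends with a speed $v$ and that
$f=-\Phi$ afterwards. The braking starts with a speed $\hat v$ given
by
\[
\hat v^2=v^2+2\Phi(\beta_1-\beta_2)=2b(\beta_2-z).
\]
It consumes $k\hat v$, which is $\sqrt X$ in our units, with
\[
X=\frac{k\hat v^2}{2\Phi}=\frac{v^2}{2\Phi}+\beta_1-z .
\]
We use two such cycles. With $f=\Phi$ in the first phase,
\[
c=\sqrt a+\sqrt X,\qquad X=1+a-2a\rho-z,\qquad
X\ge\frac{kv^2}{2\Phi}=a .
\]
With $f=-\Phi$ in the first phase, $v^2=2\Phi a(1+\rho)$, and the
corresponding values are
\[
c'=\sqrt{a\,\frac{1-\rho}{1+\rho}}+\sqrt{1+a-z'},\qquad
z'=z-2k\rho^2a .
\]
Hence $z\ge\rho^2a$ or $z'\le-\rho^2a$. In the first case
$(\sqrt X+\sqrt z)^2\ge X+z+2a\rho=1+a$. In the second case
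$c'\ge(1-\rho)\sqrt a+\sqrt{1+a}$ and $\sqrt{|z'|}\ge\rho\sqrt a$. In
both cases, \eqref{eq:rec} and $C\ge1$ give
\begin{equation}\label{eq:C2}
C\ge C_2(a):=\sqrt a+\sqrt{1+a}.
\end{equation}

The function $C_1$ is decreasing and $C_2$ is increasing. Both equal
$\sqrt{2+\sqrt5}$ at $a_0=(\sqrt5-1)/2$. Therefore $C^2\ge2+\sqrt5$.
By \eqref{eq:Emin}, $E_*^2=(3+\sqrt{9-8\rho})/2$ in our units, and
\eqref{eq:gap} follows.

The constraints \eqref{eq:beta} imply $\beta_1>\rho$, i.e.
$a<(1-\rho)/\rho$. So \eqref{eq:C1} gives the limit for $\rho\to1$.

For small $\rho$, take $\beta_1=1-\rho a_0$ and $\beta_2=0$, which
satisfy \eqref{eq:beta}. Under any perturbation, the first phase
consumes at most $\sqrt{a_0}$ and ends with
$a_0(1-\rho)\le v^2/(2\Phi)\le a_0(1+\rho)$. If the cycle ends while
the control is off, then $0\le z\le1-a_0$. Otherwise the braking
starts at $\sigma=0$ with $v^2\le2\Phi(1+a_0)$. It then consumes at
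most $\sqrt{k(1+a_0)}$ and ends with $|z|\le(k-1)(1+a_0)$. Thus every
cycle satisfies $c\le\bar C(1-\sqrt{|z|})$, where
\[
\bar C=\max\biggl\{C_1(a_0),\
\frac{\sqrt{a_0}+\sqrt{k(1+a_0)}}{1-\sqrt{(k-1)(1+a_0)}}\biggr\}.
\]
After rescaling, the sum over the cycles telescopes, so $C\le\bar C$.
As $\rho\to0$ we have $k\to1$ and $\bar C^2\to2+\sqrt5$, which gives
the remaining limit.
\end{proof}

\section{Realization without the derivative of the sliding variable}
\label{sec:4}

The setting of \cite{ruderman2023} provides $\sigma$ and its extreme
values, but not $\dot\sigma$, and the actuator takes three values
only. We use first differences, as is common for second-order SMC
\cite{levant1993}, and let the conventional sub-optimal SMC finish the
convergence.

Fix $h>0$ and $\delta>0$, and set $u=0$ on $[0,h)$. At each instant
$nh$, $n\ge1$, evaluate \eqref{eq:law} with $\dot\sigma$ replaced by
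\[
y_n=\frac{\sigma(nh)-\sigma(nh-h)}{h},
\]
with $\sign0=1$ in both relays, and hold this value for one period. At
the first $n$ with
\begin{equation}\label{eq:hand}
|y_n|+\sqrt{|\sigma(nh)|}<\delta,
\end{equation}
hand over to \eqref{eq:es}, including its initialization, with
\[
\beta_1=\beta_2=\beta:=\frac{B}{B+b},\qquad B=\Gamma U+\Phi .
\]

\begin{thm}\label{thm:sampled}
Let the initial state and $(E,T)$ satisfy the conditions of
Theorem~\ref{thm:main}. Assume that $\sigma$ is measured without noise
and that its extreme values are detected exactly after the handover.
For every $\varepsilon>0$ there are $\delta>0$ and $h_0>0$ such that,
for all $h<h_0$, the above controller guarantees
$(E+\varepsilon,\,T+\varepsilon)$. On $[0,T_c)$ its control is
piecewise constant with values in $\{-U,0,U\}$, and the switchings can
accumulate only at $T_c$.
\end{thm}

\begin{proof}
Fix $\delta$. We claim that, for all small $h$ and all $f$ and $g$,
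the handover occurs by the time $T$ and with $e>-\delta$. Suppose this
fails for a sequence $h_j\to0$ and uncertainties $(f_j,g_j)$. Consider
the corresponding motions $(\sigma,\dot\sigma,e)$ with the handover
disabled. They are uniformly Lipschitz on $[0,T]$, so a subsequence
converges uniformly.

For $t\in[nh_j,nh_j+h_j]$ we have $|y_n-\dot\sigma(t)|\le2Bh_j$. For
$t\ge h_j$, the applied control therefore belongs to $\mathcal U$
evaluated at a point within $O(h_j)$ of the current state. For an
upper semicontinuous inclusion with compact convex values, a uniform
limit of such approximate solutions is a solution
\cite[\S7]{filippov1988}. By Theorem~\ref{thm:main}, the limit reaches
the origin at some $t^*\in(0,T]$ with $e(t^*)\ge0$. For large $j$ in
the subsequence, \eqref{eq:hand} and $e>-\delta$ then hold at the last
sampling instant not exceeding $t^*$. Since $e$ is nonincreasing, this
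is a contradiction, and the claim is proved.

If also $2Bh\le\delta$, then $|\sigma|\le\delta^2$ and
$|\dot\sigma|\le2\delta$ at the handover. The initialization lasts at
most $2\delta/b$ and ends at an extreme value of modulus
$M_1\le\delta^2(1+2/b)$. From an extreme value $M>0$, the threshold
$\beta M$ is reached within the time $\sqrt{2M/b}$, with
$v^2\le2B(1-\beta)M=2b\beta M$. The braking then lasts at most
$\sqrt{2M/b}$ and ends in $[0,\beta M]$. Negative extreme values are
symmetric. Each cycle has two switchings, and the total time after the
handover is at most
\[
\frac{2\delta}{b}+\frac{2\sqrt{2M_1/b}}{1-\sqrt\beta}=O(\delta).
\]
The fuel used after the handover is at most $U$ times this time. It
remains to choose $\delta$ small enough.
\end{proof}

\begin{rmk}
For three-valued controls the loss $\varepsilon$ cannot be removed.
Let $v_0=0$, $E_*(d)\le E<E^*(d)$ and $T=\Theta(d,E)$. Equality in
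\eqref{eq:chain} forces $\sigma(\bar t)=\bar\sigma(\bar t)$ for the
run with $f\equiv\Phi$, $g\equiv1$. Since $v\le\bar v$, this run
coincides with the reference motion. On the arc \eqref{eq:arc} it has
$0<|u|<\Phi$, so $u\notin\{-U,0,U\}$ there.
\end{rmk}

\section{Numerical examples}
\label{sec:5}

All values below are evaluated from closed-form expressions. We take
$U=1$, $\Phi=0.3$ and $g\equiv1$, as in \cite{ruderman2023}, with a
start at rest from $\sigma=1$. Then $k=1.429$, $\mu=2.549$ and
$\nu=1.121$.

The upper part of Table~\ref{tab:1} lists pairs that \eqref{eq:law}
guarantees for every perturbation. The lower part gives the fuel and
time of \eqref{eq:es}, with the two tunings used in
\cite{ruderman2023}, under the single perturbation $f\equiv\Phi$.
These are sums of geometric series, since consecutive extreme values
have the ratio $0.433$ for the first tuning and $0.423$ for the
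second. They are lower bounds for the worst case.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.2}
\caption{Fuel consumption and convergence time (rounded)}
\label{tab:1}
\begin{center}
\begin{tabular}{|l|l||c|c|}
\hline
Control & Parameters & Fuel & Time\\
\hline\hline
proposed, all $|f|\le\Phi$ & $q=\mu$ & 1.54 & 5.15\\
 & $q=2.4$ & 1.59 & 3.44\\
 & $q=2.0$ & 1.78 & 2.73\\
 & $q=1.7$ & 2.01 & 2.48\\
 & $q=k$ & 2.39 & 2.39\\
\hline\hline
law \eqref{eq:es}, $f\equiv\Phi$ & $\beta_1=0.83$, $\beta_2=0.32$ & 2.04 & 6.80\\
 & $\beta_1=0.70$, $\beta_2=0.55$ & 3.91 & 4.61\\
\hline
\end{tabular}
\end{center}
\end{table}

The choice $q=2.4$ improves on both tunings in fuel and in time. It
needs about $3\%$ more than the minimal fuel and shortens the time
bound by one third. By Theorem~\ref{thm:gap}, no admissible thresholds
bring the worst-case fuel of \eqref{eq:es} below $1.90$.

\begin{rmk}
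We compare with the actual consumption of \eqref{eq:es}, because the
cost function $J$ of \cite{ruderman2023} does not always give an upper
bound. For $\beta_1=0.7$ and $\beta_2=0.55$ it yields the fuel
estimate $\sqrt2\,UJ=3.08$, whereas $f\equiv\Phi$ consumes $3.91$. The
contraction factors in $J$ are computed with the weakest braking
$U-\Phi$, and they miss the trajectories that stop early.
\end{rmk}

\section{Conclusions}
\label{sec:6}

The time and fuel bounds that can be guaranteed for the system
\eqref{eq:plant} were determined exactly, for all initial states, all
ratios $0<\Phi/U<1$, and an uncertain input gain. They are attained by
a two-relay SMC which accelerates only while the remaining fuel covers
the worst-case braking. With ideal measurements of $\sigma$ and its
extreme values, a three-valued realization comes arbitrarily close to
these bounds. For unit gain and a start at rest, the energy-saving
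sub-optimal SMC needs more than $1.188$ times the minimal worst-case
fuel, and this ratio is unbounded as $\Phi/U\to1$. The fuel needed to
hold the sliding mode after $T_c$, measurement noise, and parasitic
actuator dynamics are not covered by these results.

\end{document}
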